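\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,times,algorithm,algorithmic,xspace}
\usepackage[breaklinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ta}{\tilde a}
\newcommand{\probe}{\textsc{Probe}\xspace}
\newcommand{\trim}{\textsc{Trim}\xspace}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\poly}{poly}

\title{Square-Root Regret for Continuous-Action Contextual Bandits\\ without Convexity or Reward Models}
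\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study contextual bandits with $k$-dimensional continuous actions when only the optimal policy is modeled. The losses may be nonconvex and may change in every round, provided that each is Lipschitz and $\gamma$-quasar-convex, a quantitative form of unimodality. For every finite class $\Pi$ containing the optimal policy, we obtain regret $\tilde O(\frac k\gamma\sqrt{T\ln|\Pi|})$. For policies linear in $d$ features this gives $\tilde O(\frac1\gamma k^{3/2}\sqrt{dT})$, and we prove a lower bound that matches it in $k$, $d$ and $T$ up to logarithmic factors. We also give a polynomial-time algorithm with regret $\tilde O(\frac1\gamma k^{3/2}d\sqrt T)$. In particular, bandit optimization of adaptively chosen star-convex losses with a common minimizer has minimax regret $\tilde\Theta(k^{3/2}\sqrt T)$, and this rate is attained in polynomial time.
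\end{abstract}

\section{Introduction}

In a contextual bandit problem, a learner repeatedly observes a context, takes an action, and sees the loss of that action alone. In many applications the action is a vector of real numbers, such as the doses of several drugs or the settings of a controller. Some structure is then needed to generalize across actions. Lipschitz continuity gives little: with $k$-dimensional actions, the regret is of order $T^{(k+1)/(k+2)}$ even without contexts \citep{kleinberg,bsy}.

The usual route to $\sqrt T$ regret is to assume that the mean loss, as a function of context and action, belongs to a known small class \citep{fr,xz,fkqr}. This asks for much more than a description of the best decision. A linear rule may describe the best dose for each patient, as in personalized dose finding \citep{czk}, while the harm from a wrong dose varies between patients in a way that no small model captures. We therefore model only the optimal policy. Of the losses we ask only that they increase, at some rate, along rays leaving the optimal action.

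\begin{definition}[Quasar-convexity]\label{def:qc}
Let $\gamma\in(0,1]$. A function $f$ on a convex set $K$ is \emph{$\gamma$-quasar-convex} about its minimizer $a^\star$ if, for all $a\in K$ and $\lambda\in[0,1]$,
\[
f(a^\star+\lambda(a-a^\star))-f(a^\star)\le\lambda^\gamma\,(f(a)-f(a^\star)).
\]
When $\gamma=1$, the function is called \emph{star-convex}.
\end{definition}

\begin{definition}[Policy realizability]\label{def:real}
Contexts $x_t$ and losses $f_t$ with minimizers $a_t^\star$ are \emph{realizable} by a policy class $\Pi$ if there is a fixed $\pi^\star\in\Pi$ with $a_t^\star=\pi^\star(x_t)$ for all $t$.
\end{definition}

For differentiable $f$, Definition~\ref{def:qc} is the condition $\ip{\nabla f(a)}{a-a^\star}\ge\gamma(f(a)-f(a^\star))$ of \citet{hmr} and \citet{hss}. It covers convex losses. It covers saturating losses $g/(1+g)$, where $g\le G$ is convex with minimum $0$, with $\gamma=1/(1+G)$. It also covers every nonnegative function of $a-a^\star$ that is positively homogeneous of degree at least $\gamma$, so sublevel sets need not be convex and no curvature is required. Earlier work, discussed in Section~\ref{sec:related}, leaves two questions open.
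\begin{enumerate}
\item Is regret $\poly(k)\sqrt{T\ln|\Pi|}$ possible for such losses without a reward model, and what is the right power of $k$? The worst-case guarantee of \citet{klsz} for general policy classes is of order $T^{(k+1)/(k+2)}$. The $\sqrt T$ bounds of bandit convex optimization \citep{be,ble,lg,fhlm} use convexity between points other than the minimizer. To our knowledge the question is open even for one fixed star-convex loss and no contexts.
\item For linear policies, can $\sqrt T$ regret be achieved in polynomial time? The algorithms of \citet{klsz} enumerate the policy class. The one-point gradient method of \citet{fkm} is efficient, but its guarantee is of order $T^{3/4}$ already for convex losses.
\end{enumerate}

\paragraph{Our results.} We answer both questions positively, for contexts and losses chosen by an adaptive adversary.
\begin{enumerate}
\item For every finite class $\Pi$, we obtain regret $\tilde O(\frac k\gamma\sqrt{T\ln|\Pi|})$. For linear maps from $\RR^d$ to $\RR^k$ this yields $\tilde O(\frac1\gamma k^{3/2}\sqrt{dT})$. We show that regret $\tilde\Omega(k^{3/2}\sqrt{dT})$ is unavoidable, even for star-convex losses.
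\item For linear policies, we give an algorithm with regret $\tilde O(\frac1\gamma k^{3/2}d\sqrt T)$ that takes $\poly(d,k)$ time per round and does not need to know $\gamma$. Without contexts ($d=1$), it is optimal in $k$ and $T$ up to logarithmic factors.
\end{enumerate}
In both upper bounds, the Lipschitz constant and the size of the action set enter only through logarithms.

\paragraph{Techniques.} Suppose for a moment that the gradient at the played action $a$ were observed. Keep a distribution over policies, and let $\mu$ and $\Sigma$ be the mean and covariance of the action $b$ that a random policy recommends. We charge a policy recommending $b$ the loss
\begin{equation}\label{eq:w}
w(a,b)\,\ip{\nabla f(a)}{b-a},\qquad\text{where}\quad w(a,b)=1+(a-\mu)^\top\Sigma^{-1}(b-\mu).
\end{equation}
Since $\EE_b[w(a,b)(b-a)]=0$, the learner's own average charge is zero, whatever $a$ and $f$ are. Whenever $w(a,a^\star)\ge\frac12$, the charge of the optimal policy is at most $-\frac\gamma2(f(a)-f(a^\star))$. A regret bound for the charges therefore bounds the true regret. Because the cancellation holds at every $a$, we may draw $a$ from a Gaussian and estimate the charges from one loss value, using integration by parts.

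Making the learner's own linear loss small, and then reading a regret inequality as a bound on the comparator's term, is a technique that \citet{zsa} and \citet{zl} use to learn noisy halfspaces. There the learner's loss is bounded by the width of the sampling region. Here such an error would be too large for $\sqrt T$ regret, and the weight $w$ removes it.

\section{Related work}\label{sec:related}

\paragraph{Continuous actions and policy classes.} \citet{klsz} compete with smoothed policies. They derive bounds for Lipschitz losses and, for stochastic contexts, instance-dependent refinements. \citet{maj} give an efficient algorithm for smoothed tree policies with scalar actions. For finite classes we use importance-weighted multiplicative updates, as in EXP4 \citep{acfs}.

\paragraph{Continuous actions and reward models.} Given a realizable reward model, $\sqrt T$ regret is known for rewards with linear structure in the action \citep{xz} and for concave rewards \citep{fkqr}. \citet{zm} obtain it against a smoothed benchmark. These bounds scale with the complexity of the reward class, which is unrestricted in our setting.

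\paragraph{Bandit convex optimization.} Regret $\poly(k)\sqrt T$ was obtained by \citet{afhkr} for a fixed convex loss, and by \citet{be} and \citet{ble} for adversarial convex losses. \citet{shamir} proves an $\Omega(k\sqrt T)$ lower bound. The algorithms closest to our efficient one are those of \citet{lg} and \citet{fhlm}. They update a Gaussian using one-point estimates of a gradient and a Hessian, and the former has leading term $k^{3/2}\sqrt T$ for a fixed, unconstrained convex loss. We use this template, the optimistic surrogate losses that go back to \citet{ble}, and the view of such updates as exponential weights \citep{hek}. Our surrogate is different, and its analysis uses only rays through the minimizer. With linear policies and convex losses, our problem is one of bandit convex optimization in dimension $dk$, so our main contribution concerns nonconvex losses.

\paragraph{Unimodal and star-convex losses.} For a fixed unimodal loss, $\sqrt T$ regret is known under smoothness and quadratic growth \citep{cope}, and in one dimension under weaker growth conditions \citep{cpf}. \citet{hss} study quasar-convex optimization with gradients. \citet{lv} minimize a fixed star-convex function from accurate evaluations. Their cutting-plane method differentiates a Gaussian smoothing in both its mean and its width, and it does not address regret under noise.

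\section{Preliminaries}

Let $\|\cdot\|$ denote the Euclidean or operator norm, and $\BB$ the unit ball. For matrices, $\ip AM=\tr(A^\top M)$. We write $s_+=\max(s,0)$ and $s_-=(-s)_+$. The symbols $C$ and $c$ denote positive absolute constants.

The action set $K\subset\RR^k$ is compact and convex, with $\BB\subseteq K\subseteq R\BB$. There are $T\ge2$ rounds. In round $t$ the environment, knowing the past, chooses a context $x_t$ and an $L$-Lipschitz loss $f_t:K\to[0,1]$ that is $\gamma$-quasar-convex about a minimizer $a_t^\star$. The learner sees $x_t$, plays $a_t\in K$, and observes $y_t=f_t(a_t)+\xi_t$. Given everything that precedes it, $\xi_t$ has mean zero and is $1$-sub-Gaussian. The regret is
\[
\Reg_T=\sum_{t=1}^T\big(f_t(a_t)-f_t(a_t^\star)\big).
\]
In the \emph{linear setting}, $x_t\in\RR^d$, $\|x_t\|\le1$, and $a_t^\star=W^\star x_t$ for a fixed unknown $W^\star\in\RR^{k\times d}$ with $\|W^\star\|_F\le B$. The bounds $L,R,B\ge1$ are known. For a finite policy class we set $d=B=1$. Throughout,
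\[
N=10\,T^2dkLRB,\qquad \tau=10\sqrt{\ln N},\qquad \epsilon=N^{-2},\qquad\rho=N^{-10}.
\]

To handle the boundary of $K$, let $K_1=(1-\epsilon)K$ and $K_2=(1-2\epsilon)K$. Then $K_2+\epsilon\BB\subseteq K_1$ and $K_1+\epsilon\BB\subseteq K$. The cutoff
\[
\chi(a)=\big(1-\dist(a,K_1)/\epsilon\big)_+
\]
equals $1$ on $K_1$ and is positive only in the interior of $K$. To a loss $f$ we associate $F(a)=\chi(a)(f(\proj_Ka)-1)$. This function is $2N^2$-Lipschitz on $\RR^k$ and vanishes outside $K$.

\section{Algorithms}

Algorithm~\ref{alg:finite} handles finite policy classes. In each round it uses \trim to split the policies into a few layers, so that no recommended action is an outlier within its layer. It draws a layer and explores it with \probe. It then charges each policy in that layer the observed loss plus a multiple of an estimate of~\eqref{eq:w}. The parameters $\beta,\eta,\alpha$ are given in Appendix~\ref{app:params}.

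\begin{algorithm}[ht]
\caption{Learning with a finite class $\Pi$ of $K$-valued policies}\label{alg:finite}
\begin{algorithmic}[1]
\STATE Let $p_1$ be uniform on $\Pi$.
\FOR{$t=1,\dots,T$}
\STATE Observe $x_t$. Set $b_\pi=(1-2\epsilon)\pi(x_t)$ for all $\pi$. Set $S_0=\Pi$ and $J=0$.
\WHILE{$p_t(S_0)>\alpha$}
\STATE $J\gets J+1$; \ $(S_J,\mu_J,\Sigma_J)\gets\trim(p_t(\cdot\mid S_0))$; \ $S_0\gets S_0\setminus S_J$.
\ENDWHILE
\STATE Draw $j\in\{0,\dots,J\}$ with probability $p_t(S_j)$.
\STATE If $j=0$, play $0$ and set $\ell_t\equiv0$. Otherwise call $\probe(\mu_j,\Sigma_j)$ and set
\[
\ell_t(\pi)=\frac{\ind(\pi\in S_j)}{p_t(S_j)}\Big(y+\frac2\gamma\,Y\varphi\big(u,v(b_\pi)\big)\Big).
\]
\STATE Set $p_{t+1}(\pi)\propto p_t(\pi)\big(1-\eta\ell_t(\pi)+\eta^2\ell_t(\pi)^2\big)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Procedure \probe and its guarantees}

\probe (Algorithm~\ref{alg:probe}) plays one action from a Gaussian with mean $\mu$ and covariance $\sigma^2\Sigma$, where $\sigma=1/(4\beta\tau)$ and $\beta\ge\sqrt k$. For an action $b$, write $v(b)=\Sigma^{-1/2}(b-\mu)$. The estimated charge of $b$ is $Y\varphi(u,v(b))$, where
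\begin{equation}\label{eq:phi}
\varphi(u,v)=\kappa(u)\ip uv+\ip{uu^\top-I}{vv^\top-I},\qquad \kappa(u)=\frac1\sigma+\sigma\big(k+1-\|u\|^2\big).
\end{equation}

\begin{algorithm}[ht]
\caption{$\probe(\mu,\Sigma)$, for $\Sigma\succ0$}\label{alg:probe}
\begin{algorithmic}[1]
\STATE Draw $u\sim\Ncal(0,I_k)$ and set $\ta=\mu+\sigma\Sigma^{1/2}u$.
\STATE Play $\ta$ if $\chi(\ta)>0$, and play $0$ otherwise. Observe the loss $y$.
\RETURN $u$, $\ta$, $y$ and $Y=\chi(\ta)(y-1)$.
\end{algorithmic}
\end{algorithm}

The next three lemmas concern one call, with the loss $f$ and its minimizer $a^\star$ held fixed. They are proved in Appendix~\ref{app:probe}. Define
\[
r=\EE\big[(f(\ta)-f(a^\star))\,\ind(\ta\in K_1)\big].
\]
The expected regret of the call is at most $r+\PP(\ta\notin K_1)$.

\begin{lemma}\label{lem:identity}
For every $b\in\RR^d$ with $d=k$, that is, for every point $b$ of the action space $\RR^k$,
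\[
\EE[Y\varphi(u,v(b))]=\EE\big[w(\ta,b)\ip{\nabla F(\ta)}{b-\ta}\big].
\]
\end{lemma}

A nearly optimal action that is not an outlier receives a negative charge, proportional to the regret.

\begin{lemma}\label{lem:benchmark}
If $b\in K_1$ and $\|v(b)\|\le\beta$, then $\EE[Y\varphi(u,v(b))]\le-\frac\gamma2r+L\|b-a^\star\|+\rho$.
\end{lemma}

The learner's own average charge is negligible. The weight $w$ is a linear tilt, of the kind used in localization schemes \citep{ce}, and it writes $\ta$ as a nearly convex combination of recommended actions. For this reason exploration also stays in the action set.

\begin{lemma}\label{lem:own}
Let $p$ be a distribution on $\{b\in K_2:\|v(b)\|\le\beta\}$ with mean $\mu$ and covariance $\Sigma-\rho^2I$. Then
$|\EE_{b\sim p}\EE[Y\varphi(u,v(b))]|\le N^{-8}$ and $\PP(\ta\notin K_1)\le N^{-8}$.
\end{lemma}

\subsection{Procedure \trim and its guarantees}

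\trim is a regularized form of the outlier removal of \citet{bfkv} and \citet{dv}. Its input is a distribution $p$ over policies, and it starts with $S$ equal to the support of $p$. It computes the mean $\mu$ of $b_\pi$ under $p(\cdot\mid S)$, and sets $\Sigma$ to the covariance plus $\rho^2I$. If some $\pi\in S$ has $\|\Sigma^{-1/2}(b_\pi-\mu)\|>\beta$, it deletes one such $\pi$ and repeats. Otherwise it returns $(S,\mu,\Sigma)$.

\begin{lemma}\label{lem:trim}
If all $b_\pi$ lie in $K$ and $\beta=\sqrt k\,\tau$, then the returned set satisfies $p(S)\ge\frac12$.
\end{lemma}

The proof is in Appendix~\ref{app:trim}. Thus Algorithm~\ref{alg:finite} forms logarithmically many layers, each of mass at least $\alpha/2$.

\subsection{An efficient algorithm for linear policies}

Identify $W\in\RR^{k\times d}$ with $\theta\in\RR^D$, where $D=dk$, and write $Wx_t=X_t\theta$. Then $X_tX_t^\top=\|x_t\|^2I$. If $x_t=0$, the action $0$ is optimal and the round can be skipped, so we assume $x_t\ne0$.

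Since $\varphi$ is quadratic in $v$, exponential weights started from a Gaussian remain Gaussian. Algorithm~\ref{alg:linear} uses this fact and needs no layers. Its Gaussian may extend beyond the action set, so whenever $\ta\notin K_1$ it adds a second quadratic $\zeta$. This plays the role of a shallow cut in the ellipsoid method \citep{gls}. Both $\varphi(u,\cdot)$ and $\zeta$ have the form
\begin{equation}\label{eq:quad}
z(v)=\ip gv+\ip H{vv^\top-I}\quad\text{with $H$ symmetric, and we write}\quad |z|^2=\|g\|^2+2\|H\|_F^2.
\end{equation}

\begin{algorithm}[ht]
\caption{Learning with linear policies}\label{alg:linear}
\begin{algorithmic}[1]
\STATE Let $p_1=\Ncal(0,B^2I_D)$.
\FOR{$t=1,\dots,T$}
\STATE Write $p_t=\Ncal(m_t,\Gamma_t)$. Observe $x_t$. Call $\probe(\mu,\Sigma)$ with $\mu=X_tm_t$ and $\Sigma=X_t\Gamma_tX_t^\top$.
\STATE Set $z_t(v)=\eta Y\varphi(u,v)$.
\IF{$\ta\notin K_1$}
\STATE Let $\nu$ be the unit vector along $\ta-\proj_{K_1}\ta$. Set $n=\Sigma^{1/2}\nu/\|\Sigma^{1/2}\nu\|$ and $s=\sigma u+\frac n{4\beta}$.
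\STATE Add $\frac1{64\beta}\zeta$ to $z_t$, where $\zeta(v)=(1+\ip sv)\ip n{v-s}$.
\ENDIF
\STATE If $|z_t|\le\frac14$, set $p_{t+1}(\theta)\propto p_t(\theta)\exp(-z_t(v(X_t\theta)))$. Otherwise set $p_{t+1}=p_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Explicitly, if $z_t$ has coefficients $(g,H)$ and $A=\Sigma^{-1/2}X_t$, the update is
\[
\Gamma_{t+1}^{-1}=\Gamma_t^{-1}+2A^\top HA,\qquad m_{t+1}=m_t-\Gamma_{t+1}A^\top g.
\]
A round costs one projection onto $K_1$ and a constant number of products, inverses and square roots of matrices of order at most $dk$. As usual, we count operations on real numbers.

\section{Performance guarantees}

Our first theorem covers finite classes and also allows approximate realizability.

\begin{theorem}\label{thm:finite}
Let $2\le|\Pi|<\infty$. For every fixed $\pi\in\Pi$, Algorithm~\ref{alg:finite} satisfies
\[
\EE\Reg_T\le\frac C\gamma\,k\sqrt{T\ln|\Pi|}\,(\ln N)^{3/2}+\frac{2L}\gamma\,\EE\sum_{t=1}^T\|\pi(x_t)-a_t^\star\|.
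\]
In the linear setting, running it on a net of linear policies gives $\EE\Reg_T\le\frac C\gamma k^{3/2}\sqrt{dT}\,(\ln N)^2$.
\end{theorem}

\begin{theorem}\label{thm:linear}
In the linear setting, Algorithm~\ref{alg:linear} satisfies $\EE\Reg_T\le\frac C\gamma\,k^{3/2}d\sqrt T\,(\ln N)^3$.
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $k\ge C\ln T$ and $T\ge dk^5$. Consider the linear setting with $K=2\BB$, $L=\gamma=1$, $B=2\sqrt d$ and standard Gaussian noise. For every learner there is an environment with
\[
\EE\Reg_T\ge c\,k^{3/2}\sqrt{dT/\ln T}.
\]
\end{theorem}

If $k<C\ln T$, then $k^{3/2}$ is itself polylogarithmic, and the classical bound $\Omega(\sqrt{dT})$ from $d$ independent linear bandits applies. So for constant $\gamma$ and $T\ge dk^5$, the minimax regret of the linear setting is $\tilde\Theta(k^{3/2}\sqrt{dT})$. Algorithm~\ref{alg:linear} is within a factor $\tilde O(\sqrt d)$ of this rate. The environment in Theorem~\ref{thm:lower} keeps $W^\star$ fixed but adapts the shape of the loss to the history. We do not claim this lower bound for a fixed loss.

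\begin{remark}[Neither assumption can be dropped]
The standard $\Omega_k(T^{(k+1)/(k+2)})$ lower bound on $K=[-1,1]^k$ \citep{kleinberg,bsy} uses Bernoulli losses with mean $\frac12+g$, where $g$ is a hidden bump. We may take $g(a)=-\frac1{12k}(h-\|a-a_0\|_\infty)_+$ with $h\le1$. These losses are nondecreasing along rays from $a_0$, so unimodality without a rate does not give $\sqrt T$ regret.

Now add $\pm\frac1{4k}\sum_ia_i$ to the mean, with a fresh hidden sign in each round. This changes neither the law of the feedback nor the expected regret against $a_0$. Each loss is now minimized at a corner $a^\star=\mp(1,\dots,1)$. Along rays from that corner, its slope in the $\ell_1$ norm lies between $\frac1{6k}$ and $\frac1{3k}$, so it is $\frac12$-quasar-convex. Hence quasar-convexity without realizability does not give $\sqrt T$ regret against the best policy either.
\end{remark}

\subsection{Proof sketches}

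For Theorem~\ref{thm:finite}, Lemma~\ref{lem:own} shows that the $p_t$-average of $\ell_t$ estimates the learner's loss. Lemma~\ref{lem:benchmark} shows that the mean of $\ell_t(\pi^\star)$ is essentially at most the optimal loss, since the charge cancels the regret of exploring the layer of $\pi^\star$. Each layer contributes a second moment of order $k/(\sigma\gamma)^2=\tilde O(k^2/\gamma^2)$, which gives the bound.

For Theorem~\ref{thm:linear}, we track the relative entropy of a narrow Gaussian near $W^\star$ with respect to $p_t$. While it is $\tilde O(dk)$, the optimal action is not an outlier in any context. Lemma~\ref{lem:benchmark} then gives a negative drift proportional to the regret, which keeps the relative entropy small.

For Theorem~\ref{thm:lower}, the environment places a steep bowl at the posterior mean of $a^\star$. Star-convexity forces a slope towards $a^\star$ only within distance $\tilde O(k^{-1/2})$ of the bottom, and in a region that the learner is unlikely to hit. An action with regret at least $\Delta$ then gives a linear measurement of norm $\tilde O(\Delta/\sqrt k)$. Locating $a^\star$ takes $\tilde\Omega(k^3/\Delta^2)$ such measurements.

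The full proofs are in Appendices~\ref{app:finite}, \ref{app:linear} and~\ref{app:lower}.

\section{Conclusions and open problems}

A model of the optimal policy, together with growth of the loss along rays, suffices for $\sqrt T$ regret with multidimensional actions. For linear policies we determined the minimax rate in $k$, $d$ and $T$ up to logarithmic factors. It remains open whether a polynomial-time algorithm can save the extra factor $\sqrt d$, whether the exponent $3/2$ is optimal for a fixed star-convex loss, and what the optimal dependence on $\gamma$ is.

\appendix

\section{Precise settings of parameters}\label{app:params}

\begin{enumerate}
\item Algorithm~\ref{alg:finite} uses $\beta=\sqrt k\,\tau$, \ $\eta=\dfrac{\gamma}{k\tau^3}\sqrt{\dfrac{\ln|\Pi|}T}$, \ and $\alpha=\dfrac{84\,\eta k\tau^5}\gamma=84\,\tau^2\sqrt{\dfrac{\ln|\Pi|}T}$.
\item Algorithm~\ref{alg:linear} uses $\beta=\sqrt D\,\tau$ and $\eta=\dfrac{10^{-3}}{\tau^4\sqrt{kT}}$.
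\end{enumerate}
We will use that $N\ge40\,dkLR$, $19\le\tau\le N$, $\sqrt k\le\beta\le N^2$, and $e^{-\tau^2/2}=N^{-50}$.

\section{Guarantees of \probe}\label{app:probe}

\begin{proof}[Proof of Lemma~\ref{lem:identity}]
Let $v=v(b)$ and $h(u)=F(\mu+\sigma\Sigma^{1/2}u)$. Then $\EE[Y\mid u]=h(u)$, $w:=w(\ta,b)=1+\sigma\ip uv$, and $\ip{\nabla F(\ta)}{b-\ta}=\ip{\nabla h(u)}{v/\sigma-u}$. For Lipschitz $h$ and a polynomial vector field $V$, Gaussian integration by parts gives
\begin{equation}\label{eq:stein}
\EE\ip{\nabla h(u)}{V(u)}=\EE\big[h(u)\,(\ip u{V(u)}-\operatorname{div}V(u))\big].
\end{equation}
Take $V(u)=w\cdot(v/\sigma-u)$. Then $\operatorname{div}V=\|v\|^2-\sigma\ip uv-kw$, and so
\begin{align*}
\ip uV-\operatorname{div}V&=w\Big(\frac{\ip uv}\sigma-\|u\|^2+k\Big)+\sigma\ip uv-\|v\|^2\\
&=\kappa(u)\ip uv+\ip uv^2-\|u\|^2-\|v\|^2+k=\varphi(u,v).\qedhere
\end{align*}
\end{proof}

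If $\|v(b)\|\le\beta$, then $w(\ta,b)$ is Gaussian with mean $1$ and standard deviation at most $1/(4\tau)$. Hence
\begin{equation}\label{eq:wtail}
\EE\big(\tfrac12-w(\ta,b)\big)_+\le e^{-2\tau^2}=N^{-200}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:benchmark}]
At almost every $a$, both $\chi$ and $\bar f=f\circ\proj_K$ are differentiable, and
\[
\ip{\nabla F(a)}{a-b}=\chi(a)\ip{\nabla\bar f(a)}{a-b}+(\bar f(a)-1)\ip{\nabla\chi(a)}{a-b}.
\]
The convex function $\dist(\cdot,K_1)$ vanishes at $b$, so $\chi$ is nonincreasing along rays from $b$. As $\bar f\le1$, the second term is nonnegative. If $\chi(a)>0$, then $a$ is interior to $K$, and differentiating Definition~\ref{def:qc} at $\lambda=1$ gives $\ip{\nabla f(a)}{a-a^\star}\ge\gamma(f(a)-f(a^\star))$. Therefore $U(a):=\ip{\nabla F(a)}{a-b}+L\|b-a^\star\|$ satisfies
\[
0\le\gamma\,(f(a)-f(a^\star))\ind(a\in K_1)\le U(a)\le N^4,
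\]
where the last bound uses $\nabla F=0$ outside $K$. By Lemma~\ref{lem:identity}, $\EE w=1$ and~\eqref{eq:wtail},
\begin{align*}
\EE[Y\varphi(u,v(b))]-L\|b-a^\star\|&=-\EE[wU(\ta)]\\
&\le-\tfrac12\EE U(\ta)+N^4\,\EE(\tfrac12-w)_+\le-\tfrac\gamma2r+\rho.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:own}]
Fix $u$ and average over $b\sim p$. We have $\EE_bw=1$ and
\[
\EE_b[w\,b]=\mu+(\Sigma-\rho^2I)\Sigma^{-1}(\ta-\mu)=\ta-e,\qquad e:=\rho^2\sigma\Sigma^{-1/2}u.
\]
Since $\Sigma\succeq\rho^2I$, we have $\EE\|e\|\le\rho\sigma\sqrt k\le\rho/4$. By Lemma~\ref{lem:identity}, the average charge is $-\EE\ip{\nabla F(\ta)}e$. Its absolute value is at most $2N^2\rho/4\le N^{-8}$.

Next, let $\bar a=\EE_b[w_+b]/\EE_b[w_+]$, which lies in $K_2$. Then
\[
\ta-e-\bar a=\EE_b[w(b-\bar a)]=-\EE_b[w_-(b-\bar a)].
\]
By~\eqref{eq:wtail}, $\EE\dist(\ta,K_2)\le\rho/4+2RN^{-200}\le\rho$. If $\ta\notin K_1$, then $\dist(\ta,K_2)>\epsilon$. Markov's inequality gives $\PP(\ta\notin K_1)\le\rho/\epsilon=N^{-8}$.
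\end{proof}

We also need to bound the size of the estimates.

\begin{lemma}\label{lem:size}
Let $q$ be a distribution of $v\in\RR^k$, fixed before the call, with $\EE_q\|v\|^2\le\beta^2$. Let $\varphi_q(u)=\EE_{v\sim q}\varphi(u,v)$.
\begin{enumerate}
\item $\EE y^2\le2$ and $\EE[Y^2\varphi_q^2]\le70\beta^2\tau^2\,\EE_q\|v\|^2+4k$.
\item There is an event $G$ with $\PP(G^c)\le N^{-49}$ on which
\[
|y|,|Y|\le2\tau,\quad\|u\|^2\le k\tau^2,\quad\EE_q\ip uv^2\le\beta^2\tau^2,\quad|\kappa(u)|\le8\beta\tau,\quad|\varphi_q|\le10\beta^2\tau^2.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Given $u$, both $y$ and $Y$ have second moment at most $2$. Let $\bar v=\EE_qv$ and $M=\EE_qvv^\top$, so that
\[
\varphi_q=\kappa(u)\ip u{\bar v}+\ip{uu^\top-I}{M-I}.
\]
The first term is odd in $u$ and the second is even, so they are orthogonal. Since $\EE[u_1^2(k+1-\|u\|^2)^2]=2k+5$, the first has second moment at most $(2\sigma^{-2}+2\sigma^2(2k+5))\|\bar v\|^2\le33\beta^2\tau^2\tr M$. The second has second moment $2\|M-I\|_F^2\le2\beta^2\tr M+2k$. This proves item~1.

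Let $G$ be the event that the noise, and all $k$ coordinates of $u$ in an orthonormal eigenbasis of $M$, are at most $\tau$ in absolute value. Then $\PP(G^c)\le2(k+1)N^{-50}\le N^{-49}$. The first three bounds are immediate on $G$. Also $\sigma\,|k+1-\|u\|^2|\le\sigma k\tau^2\le1/\sigma$, which bounds $\kappa(u)$. Finally, the even term equals $u^\top Mu+k-\|u\|^2-\tr M$, which is at most $2\beta^2\tau^2$ in absolute value.
\end{proof}

\section{Guarantees of \trim: proof of Lemma~\ref{lem:trim}}\label{app:trim}

For the current set $S$, let
\[
M=\rho^2I+\sum_{\pi\in S}p(\pi)(b_\pi-\mu)(b_\pi-\mu)^\top.
\]
Then $\rho^2I\preceq M\preceq\Sigma$. Suppose that $\pi$ is deleted, and let $z=b_\pi-\mu$. Since $z\ne0$, the set $S$ remains nonempty. Removing the term of $\pi$ gives $M-p(\pi)zz^\top$. Recentering at the new mean can only decrease this matrix in the semidefinite order. So $\ln\det M$ changes by at most
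\[
\ln\big(1-p(\pi)z^\top M^{-1}z\big)\le-p(\pi)\,z^\top\Sigma^{-1}z\le-p(\pi)\beta^2.
\]
Initially $M\preceq(R^2+\rho^2)I$. The total deleted mass is therefore at most $k\ln(1+R^2/\rho^2)/\beta^2\le23/100$.\qed

\section{Proof of Theorem~\ref{thm:finite}}\label{app:finite}

We may assume $\gamma\ge1/T$, as the bound is trivial otherwise. Let $\EE_t$ denote expectation given the past, $x_t$ and $f_t$. By Lemma~\ref{lem:trim} and $\alpha\ge T^{-1/2}$, there are $J\le\tau^2$ layers. They satisfy $p_t(S_j)\ge\alpha/2$ for $j\ge1$, and $p_t(S_0)\le\alpha$. For each $j\ge1$, the law of $b_\pi$ under $p_t(\cdot\mid S_j)$ meets the conditions of Lemma~\ref{lem:own}.

\paragraph{The learner's loss.} The importance weight cancels the probability of drawing the layer. The terms $y$ therefore account for the learner's expected loss, except when $j=0$. By Lemma~\ref{lem:own},
\begin{equation}\label{eq:learner}
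\EE_t\ip{p_t}{\ell_t}\ge\EE_tf_t(a_t)-\alpha-\tfrac2\gamma N^{-8}.
\end{equation}

\paragraph{The comparator's loss.} If $\pi\in S_0$, then $\ell_t(\pi)=0\le f_t(a_t^\star)$. If $\pi\in S_j$ with $j\ge1$, then a call to \probe on that layer has $\EE y\le f_t(a_t^\star)+r+N^{-8}$ by Lemma~\ref{lem:own}. Lemma~\ref{lem:benchmark} cancels the term $r$. Since $\|b_\pi-\pi(x_t)\|\le2\epsilon R$, in both cases
\begin{equation}\label{eq:comp}
\EE_t\ell_t(\pi)\le f_t(a_t^\star)+\tfrac{2L}\gamma\|\pi(x_t)-a_t^\star\|+C/T.
\end{equation}

\paragraph{Second moments.} Within a layer, the average of $\|v(b_{\pi'})\|^2$ over $\pi'$ is at most $k$. Apply Lemma~\ref{lem:size} to point masses and sum over the layers:
\begin{equation}\label{eq:var}
\EE_t\ip{p_t}{\ell_t^2}\le J\Big(4+\frac8{\gamma^2}(70\beta^2\tau^2k+4k)\Big)\le\frac{Ck^2\tau^6}{\gamma^2}.
\end{equation}

\paragraph{Large estimates.} Suppose that $\pi\in S_j$ with $j\ge1$, and that this layer is drawn. On the event $G$ of Lemma~\ref{lem:size} for the point mass at $v(b_\pi)$,
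\[
\eta|\ell_t(\pi)|\le\eta\cdot\frac2\alpha\cdot\frac{42k\tau^5}\gamma=1.
\]
The importance weight cancels again, so Cauchy--Schwarz and item~1 of that lemma give
\begin{equation}\label{eq:tail}
\EE_t\big[|\ell_t(\pi)|\,\ind(\eta\ell_t(\pi)<-1)\big]\le\frac{C\beta^2\tau}\gamma N^{-24}\le C/T.
\end{equation}

Apply Lemma~\ref{lem:mw} with $z_t=\eta\ell_t$, take expectations, and substitute \eqref{eq:learner}--\eqref{eq:tail}. This gives
\[
\EE\Reg_T\le\frac{\ln|\Pi|}\eta+\frac{C\eta Tk^2\tau^6}{\gamma^2}+\alpha T+C+\frac{2L}\gamma\EE\sum_{t=1}^T\|\pi(x_t)-a_t^\star\|.
\]
The choices of $\eta$ and $\alpha$ prove the first claim.

For the second, take the policies $x\mapsto\proj_K(Wx)$, with $W$ in a $\frac1{LT}$-net of the Frobenius ball of radius $B$. We can ensure $\ln|\Pi|\le dk\ln(3BLT)$. Projection is a contraction and $W^\star x_t\in K$. So for the net point nearest to $W^\star$, the last term is at most $2/\gamma$.\qed

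\section{Proof of Theorem~\ref{thm:linear}}\label{app:linear}

We may assume $T\ge d^2k$, as the bound is trivial otherwise. Let $\theta^\star$ correspond to $W^\star$, and define
\[
Q=\Ncal\big((1-2\epsilon)\theta^\star,\rho^2I_D\big),\qquad\Phi_t=\KL(Q\,\|\,p_t).
\]
Let $\lambda_1,\dots,\lambda_D$ be the eigenvalues of $\rho^2\Gamma_t^{-1}$. Then
\[
2\Phi_t=\big\|\Gamma_t^{-1/2}((1-2\epsilon)\theta^\star-m_t)\big\|^2+\sum_i(\lambda_i-1-\ln\lambda_i).
\]
In particular, $\Phi_1\le\frac12+D\ln(B/\rho)\le0.12\beta^2$.

Call round $t$ \emph{active} if $\Phi_t\le0.2\beta^2$. This is determined before the round. Fix an active round, and let $q$ be the law of $v(X_t\theta)$ for $\theta\sim Q$. The matrix $\Sigma^{-1/2}X_t\Gamma_t^{1/2}$ has orthonormal rows, and $\ln\lambda\le\lambda/2$. Hence
\[
\EE_q\|v\|^2\le\EE_{\theta\sim Q}\|\Gamma_t^{-1/2}(\theta-m_t)\|^2\le4\Phi_t+2D\le\beta^2.
\]
The mean of $q$ is $v^\star=v(b^\star)$, where $b^\star=(1-2\epsilon)a_t^\star\in K_2$. Its covariance is $V=\rho^2\|x_t\|^2\Sigma^{-1}$. It follows that
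\begin{equation}\label{eq:V}
\|v^\star\|\le\beta,\qquad\|\Sigma^{1/2}V\|=\rho\|x_t\|\,\|V\|^{1/2}\le\rho\beta\le\epsilon.
\end{equation}
Let $G_t$ be the event of Lemma~\ref{lem:size} for this $q$, and let $Z_t=\eta Y\varphi_q\ind(G_t)$. In every round, let $r_t$ be the quantity $r$ of the call to \probe, and let $I_t=\ind(\ta\notin K_1)$.

\begin{claim}\label{cl:drift}
In an active round, $|Z_t|\le\dfrac{0.02\beta^2}{\tau\sqrt T}$ and $\EE_tZ_t\le-\dfrac{\eta\gamma}2r_t+\dfrac\eta N$.
\end{claim}

\begin{proof}
The first bound follows from $|Z_t|\le20\eta\beta^2\tau^3$. For the second, write $\varphi_q=\varphi(u,v^\star)+\ip{uu^\top-I}V$. Lemma~\ref{lem:benchmark} gives
\[
\EE_t[Y\varphi(u,v^\star)]\le-\tfrac\gamma2r_t+2\epsilon LR+\rho.
\]
By~\eqref{eq:stein} applied to the field $u\mapsto Vu$, and by~\eqref{eq:V},
\[
\EE_t\big[Y\ip{uu^\top-I}V\big]=\sigma\,\EE_t\ip{\nabla F(\ta)}{\Sigma^{1/2}Vu}\le2N^2\sigma\rho\beta\sqrt k\le N^{-7}.
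\]
By Cauchy--Schwarz and Lemma~\ref{lem:size}, $\EE_t[|Y\varphi_q|\ind(G_t^c)]\le9\beta^2\tau N^{-24}\le N^{-7}$. The error terms sum to at most $1/N$.
\end{proof}

\begin{claim}\label{cl:cut}
In an active round in which $G_t$ holds and $I_t=1$, we have $|\zeta|^2\le2$ and $\EE_q\zeta\le-\frac1{8\beta}$.
\end{claim}

\begin{proof}
On $G_t$ we have $\|s\|\le\sigma\sqrt k\,\tau+\frac1{4\beta}\le\frac12$ and $|\ip s{v^\star}|\le\sigma\beta\tau+\frac14=\frac12$. The quadratic $\zeta$ has the form~\eqref{eq:quad} with $g=n-\ip nss$ and $H=\frac12(sn^\top+ns^\top)$. Thus $|\zeta|^2\le1+2\|s\|^2\le2$.

Let $\omega=\|\Sigma^{1/2}\nu\|$. Every $b\in K_1$ satisfies $\ip\nu{b-\ta}\le0$. Taking $b=b^\star+\epsilon\nu$ gives
\[
\ip n{v^\star-s}=\frac{\ip\nu{b^\star-\ta}}\omega-\frac1{4\beta}\le-\frac\epsilon\omega-\frac1{4\beta}.
\]
By~\eqref{eq:V}, $s^\top Vn\le\epsilon/(2\omega)$. Therefore
\[
\EE_q\zeta=(1+\ip s{v^\star})\ip n{v^\star-s}+s^\top Vn\le-\frac1{8\beta}.\qedhere
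\]
\end{proof}

Consider an active round in which $G_t$ holds. By Lemma~\ref{lem:size},
\[
|\eta Y\varphi(u,\cdot)|^2=\eta^2Y^2\big(\kappa(u)^2\|u\|^2+2\|uu^\top-I\|_F^2\big)\le272\,\eta^2\beta^2k\tau^6\le\frac D{2000\,T}.
\]
Since $T\ge D$, this and Claim~\ref{cl:cut} give $|z_t|\le\frac14$, so the update is performed. Under $p_t$, the vector $v(X_t\theta)$ is standard Gaussian. By Lemma~\ref{lem:gauss}, $p_{t+1}$ is a proper Gaussian, and
\begin{align}
\Phi_{t+1}-\Phi_t&=\EE_qz_t+\ln\EE_{v\sim\Ncal(0,I)}e^{-z_t(v)}\le\EE_qz_t+|z_t|^2\notag\\
&\le Z_t-\frac{I_t}{512\beta^2}+\frac D{1000\,T}+\frac{4I_t}{(64\beta)^2}
=Z_t+\frac D{1000\,T}-\frac{I_t}{1024\beta^2}.\label{eq:step}
\end{align}

Let $M_t$ be the sum of $Z_i-\EE_iZ_i$ over active rounds $i\le t$. This is a martingale. By Claim~\ref{cl:drift} and the maximal Azuma--Hoeffding inequality,
\[
\PP\Big(\max_{t\le T}M_t>0.04\beta^2\Big)\le e^{-2\tau^2}.
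\]
Let $E$ be the event that this maximum is at most $0.04\beta^2$ and that $G_t$ holds in every active round. Then $\PP(E^c)\le1/T$. On $E$, if rounds $1,\dots,t$ are active, summing~\eqref{eq:step} and using Claim~\ref{cl:drift} gives
\[
\Phi_{t+1}+\frac{\eta\gamma}2\sum_{i\le t}r_i+\frac1{1024\beta^2}\sum_{i\le t}I_i\le0.12\beta^2+0.04\beta^2+\frac D{1000}+\frac{\eta T}N\le0.2\beta^2.
\]
So round $t+1$ is active too. By induction, this inequality holds on $E$ with $t=T$. As $\Phi_{T+1}\ge0$,
\[
\EE\Reg_T\le\EE\sum_{t=1}^T(r_t+I_t)\le\frac{0.4\beta^2}{\eta\gamma}+205\beta^4+2\le\frac C\gamma\,dk^{3/2}\tau^6\sqrt T.
\]
The last step uses $\beta^4=d^2k^2\tau^4$ and $T\ge d^2k$.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Set
\[
n=\lfloor T/d\rfloor,\qquad\delta=\sqrt{96\ln T/k},\qquad\Delta=\frac k{60\,\delta\sqrt n}.
\]
For a large enough $C$, the assumptions give $\delta\le\frac1{120}$ and $\Delta\le\delta^2/121$. Let $\psi$ be the Euclidean projection onto $3\delta\BB$. Given a center $\mu$ and a target $a^\star$, write $z=a-\mu$ and $v=a^\star-\mu$, and define
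\[
h_0(a)=2+\frac{\|z\|^2}{\delta^2}-20\ip{\psi(z)}v,\qquad
h_1(a)=\frac{\|a-a^\star\|}4+\frac6{\delta^2}\big(\|z\|^2+\delta^2-4\ip zv\big)_+.
\]

\begin{claim}\label{cl:hard}
Suppose $a^\star\in K=2\BB$ and $\frac12\le\|v\|\le2$. Then $f=\Delta\min(h_0,h_1)$ maps $K$ to $[0,1]$, is $1$-Lipschitz, and is star-convex about $a^\star$, with $f(a^\star)=0$. If $\ip zv\le\delta\|z\|/4$, then $f(a)=\Delta h_0(a)\ge\Delta$.
\end{claim}

\begin{proof}
Let $s=\|z\|^2/\delta^2$. Since $20|\ip{\psi(z)}v|\le120\delta\le1$, we have $1+s\le h_0\le3+s$. The function $h_1$ is convex and nonnegative, and $h_1(a^\star)=0$ because $\delta^2<3\|v\|^2$. On $K$ we have $\|z\|\le6$. So $h_0$, and the Lipschitz constants of $h_0$ and $h_1$, are at most $121/\delta^2$. This proves the claims on the range and the Lipschitz constant.

If $\ip zv\le\delta\|z\|/4$, then $\|z\|^2+\delta^2-4\ip zv\ge\frac12(\|z\|^2+\delta^2)$. Thus $h_1\ge3(1+s)\ge h_0$, which proves the last claim.

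For star-convexity, let $\partial$ denote the derivative at $a$ in the direction $a-a^\star=z-v$. It suffices to show $\partial f\ge f$ almost everywhere on each segment from $a^\star$, because $f(a^\star+\lambda(a-a^\star))/\lambda$ is then nondecreasing in $\lambda$. Convexity gives $\partial h_1\ge h_1$. So it remains to show $\partial h_0\ge h_0$ where $h_0<h_1$.

At such a point $h_1>1\ge\|a-a^\star\|/4$, so $4\ip zv<\|z\|^2+\delta^2$. Hence
\[
\partial s=\frac{2(\|z\|^2-\ip zv)}{\delta^2}\ge\frac{3s-1}2.
\]
A segment has at most two points with $\|z\|=3\delta$, so two cases remain.
\begin{enumerate}
\item If $\|z\|<3\delta$, then $-20\,\partial\ip{\psi(z)}v=20(\|v\|^2-\ip zv)\ge4$. Thus $\partial h_0\ge s+3\ge h_0$.
\item If $\|z\|>3\delta$, then $-\partial\ip{\psi(z)}v=3\delta(\|v\|^2\|z\|^2-\ip zv^2)/\|z\|^3\ge0$. Here $s>9$, so again $\partial h_0\ge s+3\ge h_0$.\qedhere
\end{enumerate}
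\end{proof}

Divide the first $dn$ rounds into $d$ blocks of length $n$, and use the $i$th coordinate vector as the context in block $i$. Any remaining rounds have context $0$ and loss $0$. Draw the columns of $W^\star$ independently from $\Ncal(0,I/k)$. Within a block, $a^\star$ denotes the corresponding column.

\paragraph{An auxiliary experiment.} Run the learner with feedback $y_t=\Delta h_0(a_t)+\xi_t$, where the center $\mu_t$ is the current posterior mean of $a^\star$. Write $z_t=a_t-\mu_t$ and $v_t=a^\star-\mu_t$. Up to known terms, the feedback is $-20\Delta\ip{\psi(z_t)}{a^\star}+\xi_t$. The posterior is therefore a Gaussian $\Ncal(\mu_t,\Gamma_t)$, whose parameters are deterministic functions of the past actions and observations. Its precision is $kI$ at the start of a block, and it grows by $400\Delta^2\psi(z_t)\psi(z_t)^\top$ in round $t$. Hence
\[
\Gamma_t\preceq I/k,\qquad\tr\Gamma_t^{-1}\le k^2+3600\,n\Delta^2\delta^2=2k^2,\qquad\tr\Gamma_t\ge\frac{k^2}{\tr\Gamma_t^{-1}}\ge\frac12.
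\]

Call round $t$ \emph{typical} if $\frac12\le\|v_t\|\le2$ and $\ip{z_t}{v_t}\le\delta\|z_t\|/4$. Given the learner's observations and $a_t$, we have $v_t\sim\Ncal(0,\Gamma_t)$. By Lemma~\ref{lem:lm} with $x=k/64$, the first condition fails with probability at most $2e^{-k/64}$. The second fails with probability at most $e^{-k\delta^2/32}=T^{-3}$. So all $dn$ rounds are typical with probability at least $\frac12$. On this event all columns of $W^\star$ lie in $K$, because $v_t=a^\star$ at the start of each block.

\paragraph{The environment.} Fix any $W^\star$ with columns in $K$, so that $\|W^\star\|_F\le2\sqrt d$. The environment computes $\mu_t$ from the actual history by the same deterministic rule. It uses the loss of Claim~\ref{cl:hard} if $\frac12\le\|v_t\|\le2$, and the zero loss otherwise. This is a valid environment.

Couple it with the auxiliary experiment, using the same $W^\star$, noise and learner randomness. By Claim~\ref{cl:hard} and induction on $t$, if all rounds of the auxiliary experiment are typical, then the two histories coincide and each of the $dn$ rounds has regret at least $\Delta$. Regret is always nonnegative. Averaging over the prior, some $W^\star$ with columns in $K$ therefore has
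\[
\EE\Reg_T\ge\frac{dn\Delta}2=\frac{d\,k^{3/2}\sqrt n}{120\sqrt{96\ln T}}\ge c\,k^{3/2}\sqrt{\frac{dT}{\ln T}}.
\]
This completes the proof.\qed

\section{Auxiliary lemmas}

\begin{lemma}\label{lem:mw}
Let $z_t:\Pi\to\RR$, let $p_1$ be uniform, and let $p_{t+1}\propto p_t\cdot(1-z_t+z_t^2)$. For every $\pi\in\Pi$,
\[
\sum_{t=1}^T\big(\ip{p_t}{z_t}-z_t(\pi)\big)\le\ln|\Pi|+\sum_{t=1}^T\ip{p_t}{z_t^2}+\sum_{t=1}^T|z_t(\pi)|\,\ind(z_t(\pi)<-1).
\]
\end{lemma}

\begin{proof}
All the factors $1-z+z^2$ are positive. From $p_{T+1}(\pi)\le1$ and $\ln(1+x)\le x$,
\[
\sum_t\ln\big(1-z_t(\pi)+z_t(\pi)^2\big)\le\ln|\Pi|+\sum_t\big(\ip{p_t}{z_t^2}-\ip{p_t}{z_t}\big).
\]
For $z\ge-1$ we have $\ln(1-z+z^2)\ge-z$. For $z<-1$ we have $\ln(1-z+z^2)\ge0=-z-|z|$.
\end{proof}

\begin{lemma}\label{lem:gauss}
If $z$ has the form~\eqref{eq:quad} and $|z|\le\frac14$, then $I+2H\succeq\frac12I$ and $\ln\EE_{v\sim\Ncal(0,I)}e^{-z(v)}\le|z|^2$.
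\end{lemma}

\begin{proof}
The first claim holds because $\|H\|\le\frac14$. The logarithm equals
\[
\tfrac12g^\top(I+2H)^{-1}g+\tr H-\tfrac12\ln\det(I+2H).
\]
The first term is at most $\|g\|^2$. The rest is at most $2\|H\|_F^2$, because $x-\ln(1+x)\le x^2$ for $x\ge-\frac12$.
\end{proof}

\begin{lemma}[{\citealp[Lemma~1]{lm}}]\label{lem:lm}
Let $v\sim\Ncal(0,\Gamma)$ and $x>0$. With probability at least $1-2e^{-x}$,
\[
-2\|\Gamma\|_F\sqrt x\le\|v\|^2-\tr\Gamma\le2\|\Gamma\|_F\sqrt x+2\|\Gamma\|x.
\]
\end{lemma}

\end{document}
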